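# A Short Proof of Consistency for the Discriminative Kalman Filter

Claude

*Autonomous unpublished manuscript*

> Frustra fit per plura quod potest fieri per pauciora.
>
> William of Ockham, *Summa Logicae*

*"It is futile to do with more what can be done with fewer."*

## 1 Preface

This note gives a short proof of the main theorem of Burkhart's dissertation [Bur18, Ch. 3, Thm. 1], with the same hypotheses and all five conclusions. Burkhart credits much of the original proof to M. T. Harrison. That proof compares the exact and approximate filters with each other. We instead compare each filter with its own single-observation input. One comparison takes Jensen's inequality and the other takes dominated convergence. Neither requires computing the mean or covariance of the filter.

## 2 Introduction

Let hidden states $Z_t\in\mathbb R^d$ and observations $X_t$ follow the Bayesian network

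$$
\begin{array}{ccccccc}
Z_1&\longrightarrow&\cdots&\longrightarrow&Z_{t-1}&\longrightarrow&Z_t\\
\downarrow&&&&\downarrow&&\downarrow\\
X_1&&&&X_{t-1}&&X_t
\end{array}
$$

Write $\eta_d(\cdot\,;\mu,\Sigma)$ for the Gaussian pdf with mean $\mu$ and positive definite covariance $\Sigma$. The states have marginal pdf $p(z)=\eta_d(z;0,S)$ and transition pdf $\tau(y,z)=\eta_d(z;Ay,\Gamma)$, where $S=ASA^\top+\Gamma$. By Bayes' rule, the posterior obeys

$$
p(z_t|x_{1:t})\propto\frac{p(z_t|x_t)}{p(z_t)}\int\tau(z_{t-1},z_t)\,p(z_{t-1}|x_{1:t-1})\,dz_{t-1}. \tag{1}
$$

The *Discriminative Kalman Filter* (DKF) [Bur+16] runs this recursion with a Gaussian $\eta_d(z_t;f(x_t),Q(x_t))$ in place of $p(z_t|x_t)$. As long as the right side is integrable, the result is $\eta_d(z_t;\mu_t,\Sigma_t)$. Starting from $\mu_0=0$ and $\Sigma_0=S$, and matching terms in the exponent, one finds

$$
\begin{aligned}
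M_{t-1}&=A\Sigma_{t-1}A^\top+\Gamma,\\
\Sigma_t^{-1}&=Q(x_t)^{-1}+M_{t-1}^{-1}-S^{-1},\\
\Sigma_t^{-1}\mu_t&=Q(x_t)^{-1}f(x_t)+M_{t-1}^{-1}A\mu_{t-1}.
\end{aligned} \tag{2}
$$

The *robust DKF* leaves out the division by $p(z_t)$ for $t\ge2$.

As the dimension of an observation grows, the Bernstein–von Mises theorem [Vaa98, Ch. 10] gives conditions under which $p(z_t|x_t)$ concentrates at the true state and approaches a Gaussian in total variation. The consistency theorem says that the DKF then approaches the exact posterior in total variation.

### 2.1 Related Work

The closest work is the proof in [Bur18, §3.2], with which Section 5 makes a comparison. The theorem reappears in [Bur+20], with the same argument as far as I recall, and I know of no other proof.

The ingredients used here are classical.

- That a locally flat prior hardly affects a concentrated likelihood is the *principle of stable estimation* of Edwards, Lindman, and Savage [ELS63]. Ghosh and Ramamoorthi [GR03, §1.3] prove that consistent posteriors from two positive continuous prior densities merge in total variation. Petrone, Rousseau, and Scricciolo [PRS14] treat data-dependent priors and note that such merging transfers the Bernstein–von Mises property.
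- Inequality (5) below bounds total variation by the rejection rate of an independence Metropolis–Hastings sampler. It also follows, by taking marginals, from an identity of Neklyudov et al. [Nek+18, Thm. 1].
- Rescaling and then applying dominated convergence is the usual proof of Laplace's method.

The contribution of this note is to show that these ideas give the whole theorem in a few lines. The proof does not invoke any of the cited results.

## 3 The Principle of Stable Estimation

Multiply $\eta_1(z;0,1/n)$ by the weight $e^{z^2/2}$ and renormalize. For $n\ge2$ the result is $\eta_1(z;0,1/(n-1))$, so for large $n$ the weight has almost no effect. Now suppose that we first move a fraction $1/n$ of the mass to $[n,n+1]$. This is a small change in total variation. After weighting, however, that interval has mass at least $e^{n^2/2}/n$, and the renormalized pdf escapes to infinity.

So a concentrated pdf is insensitive to a continuous positive weight only if something controls the tails. Equation (1) is a reweighting of this kind, and the factor $1/p(z_t)$ can make the weight unbounded. For the exact filter, the control comes from the hypothesis that the output also concentrates. For the DKF, it comes from the Gaussian tails of the input.

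## 4 Proof of Theorem

All pdfs are on $\mathbb R^d$. We write $\|\cdot\|$ for the $L_1$ norm, $|\cdot|$ for Euclidean length, $\Rightarrow$ for weak convergence, and $\delta_b$ for the point mass at $b$. We also put $x_+=\max\{x,0\}$ and $(\tau h)(z)=\int\tau(y,z)h(y)\,dy$.

**Theorem 1** ([Bur18]). *Let $s_n,u_n$ be pdfs for which*

$$
p_n=\frac{u_n\,\tau s_n/p}{\|u_n\,\tau s_n/p\|}
$$

*is well defined for every $n\ge1$, and let $s_n',u_n'$ be any Gaussian pdfs. Let $b\in\mathbb R^d$ and let $P$ be a probability measure on $\mathbb R^d$. Assume that, as $n\to\infty$,*

- **A1.** $s_n\Rightarrow P$;
- **A2.** $\|s_n-s_n'\|\to0$;
- **A3.** $u_n\Rightarrow\delta_b$;
- **A4.** $\|u_n-u_n'\|\to0$;
- **A5.** $p_n\Rightarrow\delta_b$.

*Then*

- **C1.** $s_n'\Rightarrow P$;
- **C2.** $u_n'\Rightarrow\delta_b$;
- **C3.** *for all large $n$, $\;p_n'=\dfrac{u_n'\,\tau s_n'/p}{\|u_n'\,\tau s_n'/p\|}$ is a well-defined Gaussian pdf;*
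- **C4.** $p_n'\Rightarrow\delta_b$;
- **C5.** $\|p_n-p_n'\|\to0$.

The dissertation adds two extensions, which we prove after the theorem.

*Remark 2 (robust DKF).* C3–C5 also hold with $r_n'=u_n'\tau s_n'/\|u_n'\tau s_n'\|$ in place of $p_n'$.

*Remark 3 (random inputs).* Let the pdfs, $b$, and $P$ be random, with $p_n$ almost surely well defined, and let A1–A5 hold in probability. Then $p_n'$ is a well-defined Gaussian pdf with probability tending to one, and the other conclusions hold in probability. On the event that $p_n'$ is undefined, we set it equal to $u_n'$.

To apply the theorem to filtering, let $X_t^{1:n}$ denote the first $n$ coordinates of an infinite observation vector $X_t$. Take $b=Z_t$ and

| | exact conditional pdf | Gaussian (primed) version |
|---|---|---|
| $u_n$ | $Z_t$ given $X_t^{1:n}$ | $\eta_d(\cdot\,;f_n(X_t^{1:n}),Q_n(X_t^{1:n}))$ |
| $s_n$ | $Z_{t-1}$ given $X_{1:t-1}^{1:n}$ | DKF at time $t-1$ |
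| $p_n$ | $Z_t$ given $X_{1:t}^{1:n}$ | DKF at time $t$ |

The formula for $p_n$ is then (1). Assume, as [Bur18] does on the basis of the Bernstein–von Mises theorem, that A3–A5 hold in probability for each $t$. For $t=1$, A1–A2 hold with $s_n=s_n'=p$. For $t>1$, they are C4–C5 at time $t-1$, with $P=\delta_{Z_{t-1}}$. By induction, the total variation error of the DKF tends to zero in probability at every fixed time. Remark 2 gives the same for the robust DKF. This induction is taken from [Bur18].

***Proof of Theorem 1.*** Two sequences of pdfs whose $L_1$ distance tends to zero have the same weak limits, which gives C1 and C2. We will prove C3 together with

$$
\|p_n-u_n\|\to0\qquad\text{and}\qquad\|p_n'-u_n'\|\to0. \tag{3}
$$

Then C5 follows from A4 and the triangle inequality, and C4 follows from C5 and A5.

**The weights.** Set

$$
w_n=\frac{\tau s_n}{p},\qquad w_n'=\frac{\tau s_n'}{p},\qquad c=\frac{1}{p(b)}\int\tau(y,b)\,P(dy)\in(0,\infty).
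$$

Since $\tau(\cdot,b)$ is bounded and continuous, A1 and C1 give $w_n(b)\to c$ and $w_n'(b)\to c$. Let $\beta$ bound both $\eta_d(\cdot\,;0,\Gamma)$ and the length of its gradient. The functions $\tau s_n$ and $\tau s_n'$ are averages of translates of $\eta_d(\cdot\,;0,\Gamma)$, so they take values in $(0,\beta]$ and are $\beta$-Lipschitz. As $p$ is positive and continuous,

$$
w_n(z_n)\to c\quad\text{and}\quad w_n'(z_n)\to c\qquad\text{whenever }z_n\to b. \tag{4}
$$

For the same reasons, (4) holds for random $z_n$, with all limits in probability.

**The exact filter.** Write $p_n=u_nw_n/k_n$, where $k_n=\|u_nw_n\|$. Draw $Y_n\sim u_n$ and $\tilde Y_n\sim p_n$ independently. Then $\mathbb E[1/w_n(\tilde Y_n)]=\int p_n/w_n=1/k_n$. Jensen's inequality for the convex function $x\mapsto x_+$, applied conditionally on $Y_n$, gives

$$
\tfrac12\|p_n-u_n\|=\int(u_n-p_n)_+
=\mathbb E\left[\Big(1-\frac{w_n(Y_n)}{k_n}\Big)_+\right]
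\le\mathbb E\left[\Big(1-\frac{w_n(Y_n)}{w_n(\tilde Y_n)}\Big)_+\right]. \tag{5}
$$

By A3 and A5, both $Y_n$ and $\tilde Y_n$ tend to $b$ in probability. By (4), the last ratio therefore tends to $c/c=1$ in probability. The last integrand lies in $[0,1]$, so its expectation tends to zero. This is the first limit in (3).

**The DKF.** Write $u_n'$ as the pdf of $b_n+R_n\xi$, where $b_n$ is a vector, $R_n$ is a matrix, and $\xi$ is standard normal in $\mathbb R^d$. By C2 and the symmetry of $\xi$, both $b_n+R_n\xi$ and $b_n-R_n\xi$ tend to $b$ in probability. Adding them shows that $b_n\to b$. Subtracting them shows that $R_n\xi\to0$ in probability. Each coordinate of $R_n\xi$ is a centered normal whose standard deviation is the length of a row of $R_n$, so $R_n\to0$.

By (4), then, $w_n'(b_n+R_n\xi)\to c$ for every value of $\xi$. Also $w_n'(z)\le\beta/p(z)\le Ke^{K|z|^2}$ for some constant $K$. Since $b_n$ is bounded and $R_n\to0$, there is a constant $K'$ such that, for all large $n$ and every $\xi$,

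$$
w_n'(b_n+R_n\xi)\le Ke^{2K|b_n|^2+2K|R_n\xi|^2}\le K'e^{|\xi|^2/4}.
$$

The right side has finite expectation, so dominated convergence gives

$$
\varepsilon_n:=\|u_n'w_n'-cu_n'\|=\mathbb E\,\big|w_n'(b_n+R_n\xi)-c\big|\to0.
$$

Thus $k_n'=\|u_n'w_n'\|$ is within $\varepsilon_n$ of $c$. For large $n$, it follows that $p_n'=u_n'w_n'/k_n'$ is well defined and

$$
c\,\|p_n'-u_n'\|\le\|cp_n'-k_n'p_n'\|+\|u_n'w_n'-cu_n'\|\le2\varepsilon_n.
$$

This is the second limit in (3).

Finally, $u_n'$, $\tau s_n'$, and $p$ are Gaussian, so $\log p_n'$ is a polynomial of degree at most two. Along the principal axes of its quadratic part, $p_n'$ is a constant times a product of factors $e^{ax^2+a'x}$. Integrability forces $a<0$ in each factor. Hence $p_n'$ is Gaussian, which completes C3. ∎

***Proof of Remark 2.*** Repeat the DKF step with $\tau s_n'$ in place of $w_n'$ and $c\,p(b)$ in place of $c$. The constant $\beta$ now serves as the dominating function, and $r_n'$ is well defined for every $n$. ∎

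***Proof of Remark 3.*** We use subsequences, as in [Bur18]. Metrize weak convergence by the Prokhorov distance. Every subsequence has a further subsequence along which A1–A5 hold almost surely. Along it, Theorem 1 applies at almost every outcome. So the distances in C1, C2, C4, and C5 tend to zero almost surely, as does the indicator that the formula in C3 fails to define a Gaussian pdf. These quantities therefore tend to zero in probability along the full sequence. The same argument applies to $r_n'$. ∎

## 5 Discussion

**Comparison with the original proof.** The proof in [Bur18] has two separate parts.

- C3 and C4 come from a lemma that derives (2) and takes limits of the resulting means and covariances. It uses the description of weak limits of Gaussian laws, the Woodbury identity, and an eigenvalue perturbation bound deduced from the Hoffman–Wielandt theorem.
- C5 is then obtained by splitting $\|p_n-p_n'\|$ into five terms, one of which is split into three more. The normalizing constants are handled by weak convergence of product measures.

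Here the two limits in (3) replace both parts. C4 becomes a consequence of C5 rather than a prerequisite for it, which is why the matrix analysis disappears. The parameters of $s_n'$ never appear, and $\tau s_n$ is never compared with $\tau s_n'$.

**What consistency means.** The limits (3) say somewhat more than C5. Together with A4 and Remark 2, they show that the exact filter, the DKF, the robust DKF, and the unfiltered estimate $u_n'$ all merge in total variation. Past observations enter only through the weights, which are asymptotically constant where the mass lies. Any advantage of the DKF over the unfiltered estimate is therefore a finite-$n$ effect that Theorem 1 does not measure.
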